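\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\usepackage[a4paper,margin=2.8truecm]{geometry}

\def\eps{\varepsilon}
\def\O{\Omega}
\def\R{\mathbb{R}}
\def\E{\mathcal{E}}
\def\A{\mathcal{A}}
\def\K{\mathcal{K}}
\def\n{\mathbf{n}}
\def\e{\mathbf{e}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spt}{spt}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\newtheorem{prop}[teo]{Proposition}
\theoremstyle{remark}
\newtheorem{oss}[teo]{Remark}

\title{Worst-case optimal shapes near the critical uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

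\begin{abstract}
We study the domains of given measure that minimize the Dirichlet energy when the right-hand side $f$ undergoes the worst perturbation of $L^p$ norm at most $\delta$. The optimal energy vanishes at a critical value $\delta_c$, and we describe the optimal shapes just below it. If the superlevel set of $f$ with the prescribed measure is regular and stays away from the boundary of the design region, then for all $\delta<\delta_c$ close to $\delta_c$ the optimal shape is unique and smooth, in every dimension, and we compute its first order deviation from that set. In particular, uncertainty restores symmetries that are broken when $f$ is known exactly. If $f$ has a plateau at the relevant level, the optimal shapes converge to solutions of an isoperimetric problem with obstacles. In both cases the energy vanishes like $(\delta_c-\delta)^3$, with an explicit constant.
\end{abstract}

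\section{Introduction}\label{sintro}

A worst-case optimization problem comes with a parameter, the size $\delta$ of the perturbations against which the design has to be protected. For small $\delta$ it is a perturbation of the problem with exact data, and can be studied by linearization as in \cite{all14}. For large $\delta$ the perturbation may be strong enough to make all designs equally bad. It is natural to ask which designs are the last to resist.

We address this question for the model of Bellido, Buttazzo and Velichkov \cite{bbv}. Let $D\subset\R^d$, $d\ge2$, be a bounded open set, $0<m<|D|$, $1<p<\infty$, and let $f\ge0$ be a bounded function. The Dirichlet energy of a domain $\O\subset D$ and its worst-case version are
$$E(\O,f)=\min_{u\in H^1_0(\O)}\int_\O\Big(\frac12|\nabla u|^2-fu\Big)\,dx,\qquad
\E_{\delta,p}(\O)=\sup_{\|g\|_{L^p(D)}\le\delta}E(\O,f+g),$$
and the problem is
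\be\label{pb}
e(\delta)=\min\Big\{\E_{\delta,p}(\O)\ :\ \O\subset D,\ \O\text{ quasi-open},\ |\O|\le m\Big\}.
\ee
It is shown in \cite{bbv} that a solution exists, and that a ball is a solution if $f$ is radially decreasing and $D$ is large enough. A simulation in the same paper suggests that uncertainty makes the optimal shape rounder.

The value $e(\delta)$ is negative exactly when $\delta<\delta_c=\max_{|A|=m}\|f\|_{L^p(A)}$. In Section \ref{slimit} we show that the limit $\delta\uparrow\delta_c$ is governed by the perimeter, which does not appear in \eqref{pb}. For regular loads and for loads with a plateau, $e(\delta)$ vanishes cubically and the optimal shapes converge to sets of least perimeter among those that attain $\delta_c$ (Theorem \ref{tlimit}).

Our main result is Theorem \ref{tmain} in Section \ref{sunique}. Suppose that $f$ is smooth, that $A=\{f>1\}$ has measure $m$, and that $1$ is a regular level lying away from $\partial D$. Then, for every $\delta$ in an interval $(\delta_0,\delta_c)$, problem \eqref{pb} has \emph{exactly one} solution. Its boundary is a smooth normal graph over $\partial A$, of height
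$$\frac{2(\delta_c^p-\delta^p)}{3p\Per(A)}\left(\frac{3p-2}{2}+\frac{\ell-H}{|\nabla f|}+o(1)\right),$$
where $H$ is the mean curvature of $\partial A$ and $\ell$ is an explicit constant. No symmetry, convexity or connectedness is assumed. The number $\delta_0$ is not explicit.

This should be compared with the case $\delta=0$. There uniqueness and symmetry may fail under the same assumptions (Section \ref{sradial}). The regularity theory for optimal shapes, for which we refer to \cite{bri,bmmtv,mtv}, gives smoothness only outside a singular set in high dimension, and singular minimizing cones exist for $d\ge7$ by \cite{dj}. For the related Alt--Caffarelli problem uniqueness is known for generic boundary data \cite{fry}. We are not aware of earlier results on \eqref{pb} for $\delta$ close to $\delta_c$.

Several ideas that we use are classical. Section \ref{slimit} follows the method of Modica and Mortola (see \cite{mod}). Layers located near a level set of a coefficient go back to Fife and Greenlee \cite{fg}. We use the hodograph transform of \cite{kn}, and the convexity of the energy in the transformed variables, which was exploited for one-dimensional fronts in \cite{ccelm}. The difficulty specific to \eqref{pb} is that two optimal shapes may solve different free boundary problems, since both the width of the boundary layer and the Lagrange multiplier depend on the solution. It is overcome by Proposition \ref{ptwo}.

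In Section \ref{sexample} we return to the example simulated in \cite{bbv}. We find its limit shape and show that, in the sense of Saint-Venant, it is less round than the optimal shapes for $\delta=0$.

\section{Optimal states, profiles and one-phase minimizers}\label{stools}

We collect here the notation and the known results needed later. We write $q=p/(p-1)$, and $\Per$ is the perimeter in $\R^d$.

\bigskip\noindent{\bf Optimal states.} By \cite[Proposition 3.1]{bbv},
\be\label{formula}
\E_{\delta,p}(\O)=\min_{u\in H^1_0(\O)}J_\delta(u),\qquad J_\delta(u)=\int_D\Big(\frac12|\nabla u|^2-fu\Big)\,dx+\delta\|u\|_{L^q}.
\ee
This is stated there for $p\ge2d/(d+2)$; for the remaining $p>1$ we take it as the definition. The minimizer is unique and nonnegative, and we call it an optimal state when $\O$ solves \eqref{pb}. Optimal states minimize $J_\delta$ on
$$\K=\big\{u\in H^1_0(D)\ :\ u\ge0,\ |\{u>0\}|\le m\big\}.$$

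\bigskip\noindent{\bf The critical uncertainty.} We assume throughout that $|\{f>0\}|>m$. Then there is $t>0$ with $|\{f>t\}|\le m\le|\{f\ge t\}|$. Dividing $f$ and $\delta$ by $t$ divides the energy by $t^2$, so \emph{we normalize $t=1$}. The sets that attain $\delta_c$ form the class
$$\A=\big\{A\subset D\ :\ |A|=m,\ \{f>1\}\subset A\subset\{f\ge1\}\text{ up to null sets}\big\},$$
and, setting $F=\max\{f,1\}$, we have
$$\delta_c^p=m+\int_D(F^p-1)\,dx.$$
If $\delta\ge\delta_c$, H\"older's inequality gives $\E_{\delta,p}(\O)=0$ for all admissible $\O$. If $\delta<\delta_c$, there is an admissible open set $\O$ with $\|f\|_{L^p(\O)}>\delta$, hence a function $\phi\in C^\infty_c(\O)$ with $\int f\phi\,dx>\delta\|\phi\|_{L^q}$. Its small multiples show that $e(\delta)<0$.

\bigskip\noindent{\bf A change of parameter.} For $0<\delta<\delta_c$ and $\eps>0$ we set
$$\eta=\frac{\delta_c^p-\delta^p}{p},\qquad I_\eps(v)=\int_D\Big(\frac{\eps^2}{2}|\nabla v|^2+\frac{v^q}{q}-fv\Big)\,dx,\qquad G(\eps)=\frac{\delta_c^p}{p}+\min_{\K}I_\eps.$$

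\begin{lemma}\label{lred}
We have $e(\delta)=\min_{\eps>0}\eps^2\big(G(\eps)-\eta\big)$. If $u$ is an optimal state, this minimum is attained at $\eps=\big(\delta^{1-p}\|u\|_{L^q}\big)^{1/2}$, the function $v=u/\eps^2$ minimizes $I_\eps$ on $\K$, and
\be\label{virial}
\eps\int_D|\nabla v|^2\,dx=\frac{2|e(\delta)|}{\eps^3}.
\ee
\end{lemma}

\begin{proof}
By Young's inequality $J_\delta(\eps^2v)\le\eps^2\big(I_\eps(v)+\delta^p/p\big)$, with equality when $\|v\|_{L^q}=\delta^{p-1}$. Since optimal states are nonzero, this gives all the claims but \eqref{virial}. The latter reads $J_\delta(u)=-\frac12\int|\nabla u|^2\,dx$, and holds because $\tau\mapsto J_\delta(\tau u)$ is minimal at $\tau=1$.
\end{proof}

\noindent{\bf The transition profile.} Let $W(s)=s^q/q-s+1/p$, which is nonnegative on $[0,\infty)$ and vanishes only at $s=1$. Let $U:[0,\infty)\to[0,1)$ solve $U'=\sqrt{2W(U)}$, $U(0)=0$. Then $U''=U^{q-1}-1$ and $U'(0)^2=2/p$. We set
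$$\sigma=\int_0^1\sqrt{2W(s)}\,ds=\int_0^\infty U'(r)^2\,dr,\qquad\gamma=\frac{3p-2}{2}.$$
For $p=2$ we have $U(r)=1-e^{-r}$ and $\sigma=1/2$. We also need the function
$$\psi(r)=U'(r)\int_0^r\frac{1}{U'(s)^2}\int_s^\infty U'(\tau)^2\,d\tau\,ds,$$
which satisfies
\be\label{psi}
-\psi''+W''(U)\psi=U',\qquad\psi(0)=0,\qquad U'(0)\psi'(0)=\sigma,\qquad|\psi|\le CU.
\ee
The functions $1-U$ and $\psi$ belong to $C^2([0,\infty))$ and, since $W''(1)>0$, decay exponentially together with their first two derivatives.

\bigskip\noindent{\bf One-phase free boundaries.} For $\Lambda>0$ let $\mathcal J(w,B)=\int_B\big(\frac12|\nabla w|^2+\Lambda1_{\{w>0\}}\big)\,dx$ be the functional of Alt and Caffarelli \cite{ac}. The next statement is contained in \cite[Sections 5, 9, 10]{dt} and \cite[Sections 2, 5]{det}.

\begin{teo}[David--Toro, David--Engelstein--Toro]\label{tdt}
Let $w\in H^1(B_1)$, $w\ge0$, satisfy $\mathcal J(w,B)\le(1+Cr)\mathcal J(w',B)$ for every ball $B\Subset B_1$ of radius $r\le1/C$ and every $w'\in w+H^1_0(B)$. Then $w$ is locally Lipschitz. If moreover $0\in\partial\{w>0\}$, then:
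\begin{itemize}
\item both $\{w>0\}$ and $\{w=0\}$ have measure at least $c$ in $B_{1/2}$, where $c>0$ depends only on $d$ and on upper bounds for $C$, $\Lambda$, $1/\Lambda$ and $\|w\|_{H^1}$;
\item every blow-up limit of $w$ at $0$ is a nonzero one-homogeneous local minimizer of $\mathcal J$ in $\R^d$, with connected positivity set.
\end{itemize}
\end{teo}

Such a function satisfies $\frac12|\nabla w|^2=\Lambda$ on $\partial\{w>0\}$ in the viscosity sense: if $\phi\in C^2$ and $\phi^+$ touches $w$ from below (above) at a free boundary point where $\nabla\phi\ne0$, then $\frac12|\nabla\phi|^2\le\Lambda$ ($\ge\Lambda$) at that point. Indeed, the positivity cone of a blow-up contains, or is contained in, a half-space. Its spherical section has first eigenvalue $d-1$, like the hemisphere. Hence the blow-up has the form $\beta(x\cdot\e)^+$ with $|\e|=1$, and minimality forces $\beta^2=2\Lambda$.

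We also use \cite[Theorem 1.1]{ds}.

\begin{teo}[De Silva]\label{tds}
There are dimensional constants $\kappa,\alpha>0$ with the following property. Let $w\ge0$ be a viscosity solution in $B_1$ of $\Delta w=g$ in $\{w>0\}$, $|\nabla w|=1$ on $\partial\{w>0\}$, where $g$ is continuous and $|g|\le\kappa$. If $0\in\partial\{w>0\}$ and $(x_d-\kappa)^+\le w\le(x_d+\kappa)^+$, then in $B_{1/2}$ the free boundary is a $C^{1,\alpha}$ graph, with norm bounded by a dimensional constant.
\end{teo}

\section{The isoperimetric limit}\label{slimit}

We consider two kinds of loads.
\begin{itemize}
\item[(R)] \emph{Regular level:} $f\in C^\infty(D)$, $\nabla f\ne0$ on $\Sigma=\{f=1\}$, and $\{f\ge1-c_0\}$ is a compact subset of $D$ for some $c_0\in(0,1)$.
\item[(P)] \emph{Plateau:} there are Lipschitz open sets $D_1\Subset D_0\subset D$, with $D_1$ possibly empty and $|D_1|<m<|D_0|$, such that $f$ is Lipschitz on $D_0$, $f>1$ on $D_1$, $f=1$ on $D_0\setminus D_1$ and $f<1$ a.e. on $D\setminus D_0$.
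\end{itemize}
Under (R) the only element of $\A$ is $\{f>1\}$. In general we set $P_*=\inf_{A\in\A}\Per(A)\in(0,+\infty]$.

\begin{prop}\label{pgamma}
Let $\eps_n\to0$ and let $v_n$ minimize $I_{\eps_n}$ on $\K$. If $G(\eps_n)/\eps_n\to l<\infty$, then a subsequence of $\{v_n>0\}$ converges in $L^1$ to a set $A\in\A$ with $\sigma\Per(A)\le l$. In particular $\liminf_{\eps\to0}G(\eps)/\eps\ge\sigma P_*$. If {\rm(R)} or {\rm(P)} holds, then $G(\eps)/\eps\to\sigma P_*<\infty$.
\end{prop}

\begin{proof}
For $v\in\K$ we have the following identity, in which all the terms on the right are nonnegative:
\be\label{split}
\begin{split}
\frac{\delta_c^p}{p}+I_\eps(v)={}&\int_{\{v>0\}}\Big(\frac{\eps^2}{2}|\nabla v|^2+F^pW(F^{1-p}v)+(F-f)v\Big)\,dx\\
&+\frac1p\int_{\{v=0\}}(F^p-1)\,dx+\frac{m-|\{v>0\}|}{p}.
\end{split}
\ee
When $v\le1$, the quantity $F^pW(F^{1-p}v)=v^q/q-Fv+F^p/p$ increases with $F\ge1$. Hence it is always at least $W(v\wedge1)$. Setting $\Phi(s)=\int_0^{s\wedge1}\sqrt{2W}$, we get
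$$\int_{\R^d}|\nabla\Phi(v_n)|\,dx\le\frac{G(\eps_n)}{\eps_n},\qquad\int_{\{v_n>0\}}W(v_n\wedge1)\,dx\to0.$$
By compactness in $BV$, along a subsequence $\Phi(v_n)/\sigma$, $v_n\wedge1$ and $1_{\{v_n>0\}}$ converge in $L^1$ to the same function $1_A$, and $\sigma\Per(A)\le l$. The last three terms in \eqref{split} tend to zero, which gives $A\in\A$.

Assume now (R) or (P). If $A\in\A$ is smooth and $A\Subset D$, take $v=F^{p-1}U\big(\dist(\cdot,\R^d\setminus A)/\eps\big)$. The last three terms in \eqref{split} vanish. Since $F$ is Lipschitz and $F=1$ on $\partial A$, the coarea formula gives $G(\eps)\le\eps\sigma\Per(A)+o(\eps)$. This settles case (R).

In case (P) it remains to check that smooth sets suffice to compute $P_*$, which is clearly finite. Let $A\in\A$ have finite perimeter, and choose in $D_0\setminus\overline{D_1}$ points $x_1,x_0$ where $A$ has density $1$ and $0$. Add $B_r(x_1)$ to $A$ and remove $B_r(x_0)$. Move the resulting set for a short time along a smooth vector field which is transversal to $\partial D_0\cup\partial D_1$ and points into $D_0\setminus\overline{D_1}$, and then regularize it by mollification. We obtain a smooth set $A'$ with
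$$D_1\Subset A'\Subset D_0,\qquad|A'|=m+o(r^d),\qquad\Per(A')\le\Per(A)+O(r^{d-1}),$$
which contains $B_{r/2}(x_1)$ and does not meet $B_{r/2}(x_0)$. Removing or adding a ball of radius $o(r)$ about $x_1$ or $x_0$ restores the measure $m$.
\end{proof}

\begin{teo}\label{tlimit}
For every $f$ as in Section \ref{stools},
$$\limsup_{\delta\uparrow\delta_c}\frac{|e(\delta)|}{\eta^3}\le\frac{4}{27\sigma^2P_*^2}.$$
If {\rm(R)} or {\rm(P)} holds, then, as $\delta\uparrow\delta_c$,
\be\label{cubic}
e(\delta)=-\frac{4+o(1)}{27\sigma^2P_*^2}\,\eta^3,\qquad\eps=\frac{2+o(1)}{3\sigma P_*}\,\eta,
\ee
where $\eps$ is the parameter associated by Lemma \ref{lred} with any optimal state. In these cases every sequence of solutions of \eqref{pb} with $\delta\uparrow\delta_c$ has a subsequence converging in $L^1$ to a solution of $\min\{\Per(A):A\in\A\}$.
\end{teo}

\begin{proof}
The function $G$ is nondecreasing, and it is positive by Proposition \ref{pgamma}. Since $e(\delta)<0$ we have $G(\eps)<\eta$, so $\eps\to0$. For $l<\sigma P_*$ and $\delta$ close to $\delta_c$ we then have
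$$|e(\delta)|\le\eps^2(\eta-l\eps)\le\frac{4\eta^3}{27l^2},$$
which is the first claim. Under (R) or (P) the competitor $2\eta/(3\sigma P_*)$ in Lemma \ref{lred} gives the opposite bound. Thus $\tau=\eps/\eta$ asymptotically maximizes $\tau^2(1-\sigma P_*\tau)$ on $(0,\infty)$, and \eqref{cubic} follows. By Proposition \ref{pgamma} the positivity sets of the optimal states converge, up to a subsequence, to some $A\in\A$ with $\Per(A)=P_*$. The optimal domains contain these sets and have measure at most $m=|A|$, so they have the same limit.
\end{proof}

\section{Uniqueness and smoothness of the optimal domain}\label{sunique}

In this section we assume (R) and set $A=\{f>1\}$. We take $c_0$ so small that $\nabla f\ne0$ on the closure of $N=\{|f-1|<c_0\}$. There we put $\nu=-\nabla f/|\nabla f|$ and $H=\dive\nu$.

\begin{teo}\label{tmain}
Assume {\rm(R)}. There is $\delta_0<\delta_c$ such that, for every $\delta\in(\delta_0,\delta_c)$, problem \eqref{pb} has a unique solution $\O_\delta$, up to null sets. It is an open set of measure $m$ and
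$$\partial\O_\delta=\big\{y+\rho_\delta(y)\nu(y)\ :\ y\in\Sigma\big\},\qquad\rho_\delta\in C^\infty(\Sigma).$$
As $\delta\uparrow\delta_c$ we have $\rho_\delta\to0$ in $C^1(\Sigma)$ and, uniformly on $\Sigma$,
\be\label{expansion}
\rho_\delta=\frac{2\eta}{3\Per(A)}\Big(\gamma+\frac{\ell-H}{|\nabla f|}\Big)+o(\eta),\qquad
\ell=\frac{\int_\Sigma H|\nabla f|^{-1}-\gamma\Per(A)}{\int_\Sigma|\nabla f|^{-1}}.
\ee
\end{teo}

\noindent{\bf The penalized problem.} We first study the problem
\be\label{pen}
\min\Big\{I_\eps(v)+\Lambda|\{v>0\}|\ :\ v\in H^1_0(D),\ v\ge0\Big\},
\ee
which has a solution by the direct method. Below, $v$ is any solution and $\O=\{v>0\}$. All the statements hold for $(\eps,\Lambda)$ close enough to $(0,1/p)$, and limits refer to $(\eps,\Lambda)\to(0,1/p)$. The positive constants $c,C$ do not depend on $\eps$, $\Lambda$ or $v$.

By truncation, $v\le M=\|f\|_\infty^{p-1}$. If $B_{2\eps}(x_0)\subset D$, the function $w(x)=v(x_0+\eps x)$ is bounded in $H^1(B_1)$ by Caccioppoli's inequality. For a competitor $w'$ with values in $[0,M]$, in a ball $B$ of radius $r$, minimality and Poincar\'e's inequality give
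$$\mathcal J(w,B)-\mathcal J(w',B)\le C\int_B|w-w'|\,dx\le Cr\int_B|\nabla(w-w')|\,dx\le Cr\big(\mathcal J(w,B)+\mathcal J(w',B)\big).$$
So Theorem \ref{tdt} applies with uniform constants. In particular $\O$ is open and
\be\label{fbp}
-\eps^2\Delta v+v^{q-1}=f\quad\text{in }\O,\qquad\frac{\eps^2}{2}|\nabla v|^2=\Lambda\quad\text{on }D\cap\partial\O,
\ee
the second condition holding in the viscosity sense.

\begin{lemma}\label{lloc}
For every $\theta\in(0,c_0)$, if $(\eps,\Lambda)$ is close enough to $(0,1/p)$ then
$$\{f\ge1+\theta\}\subset\O\subset\{f>1-\theta\}.$$
\end{lemma}

\begin{proof}
Here the constants may depend on $\theta$. Let $f(x_0)\ge1-c_0$ and $|f(x_0)-1|\ge\theta$. In a ball $B_{r_0}(x_0)\Subset D$ of fixed radius we have $|f-1|\ge\theta/2$ and $|\Lambda-f^p/p|\ge c$. In this ball the function $g(x,s)=s^q/q-f(x)s+\Lambda1_{\{s>0\}}$ is minimal at $s=v_0(x)$, where $v_0=0$ if $f(x_0)<1$ and $v_0=f^{p-1}$ if $f(x_0)>1$. For $s\in[0,M]$ the excess $R(x,s)=g(x,s)-g(x,v_0(x))$ is comparable to $1_{\{s>0\}}$ in the first case and to $(s-v_0(x))^2$ in the second. Set
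$$\Psi_j=\int_{B_{j\eps}(x_0)}\Big(\frac{\eps^2}{2}|\nabla v|^2+R(x,v)\Big)\,dx,\qquad1\le j\le r_0/\eps.$$
Comparing $v$ with $0$ we see that $\Psi_j\le C$. Now compare $v$ with $v+\zeta(v_0-v)$, where $\zeta$ is a cut-off between $B_{j\eps}(x_0)$ and $B_{(j+1)\eps}(x_0)$ with $|\nabla\zeta|\le2/\eps$. We obtain
$$\Psi_{j+1}\le C(\Psi_{j+1}-\Psi_j)+Cj^d\eps^{d+2},\qquad\text{that is,}\qquad\Psi_j\le\Big(1-\frac1C\Big)\Psi_{j+1}+j^d\eps^{d+2}.$$
By iteration $\Psi_1\le C\eps^{d+2}$. Hence $\{v>0\}$ in the first case, and $\{v=0\}$ in the second, has measure $O(\eps^{d+2})$ in $B_\eps(x_0)$. By the density estimates of Theorem \ref{tdt}, $\partial\O$ does not meet $B_{\eps/2}(x_0)$. In this ball, therefore, $v=0$ in the first case and $v>0$ in the second.

In particular $v$ vanishes on $\{1-c_0\le f\le1-\theta\}$, so $v1_{\{f>1-\theta\}}$ is admissible in \eqref{pen}. Since $g(x,s)>0$ when $s>0$ and $f(x)\le1-\theta$, it must coincide with $v$.
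\end{proof}

\noindent{\bf The position of the free boundary.} For $\lambda$ close to $1/p$ we define
$$K_\eps=\frac{f^p}{p}-\eps\sigma\dive(f^\gamma\nu)\quad\text{in }N,\qquad\omega_\lambda=\{f\ge1+c_0\}\cup\{x\in N:K_\eps(x)>\lambda\}.$$
These are open sets, smooth uniformly in $\eps$ and $\lambda$. Let $\varphi_\lambda\in C^\infty(\overline{\omega_\lambda})$ vanish on $\partial\omega_\lambda$, solve $|\nabla\varphi_\lambda|=f^{1-p/2}$ in an inner collar of fixed width, and be bounded below by a positive constant outside the collar. In the collar it is the distance from the boundary for the metric $f^{2-p}dx^2$, so we can choose it with derivatives bounded uniformly in $\eps$ and $\lambda$. Let $V_\lambda\in C^2(\overline{\omega_\lambda})$ be the nonnegative solution of
$$-\eps^2\Delta V_\lambda+V_\lambda^{q-1}=f\quad\text{in }\omega_\lambda,\qquad V_\lambda=0\quad\text{on }\partial\omega_\lambda.$$

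\begin{lemma}\label{llayer}
Uniformly in $\lambda$,
$$V_\lambda=f^{p-1}U(\varphi_\lambda/\eps)+O(\eps)\quad\text{in }\omega_\lambda,\qquad\frac{\eps^2}{2}|\nabla V_\lambda|^2=\lambda+O(\eps^2)\quad\text{on }\partial\omega_\lambda.$$
\end{lemma}

\begin{proof}
We drop the index $\lambda$ and evaluate $U,\psi$ and their derivatives at $\varphi/\eps$. Set
$$a=f^{-p}\dive(f^{2p-2}\nabla\varphi),\qquad Z=f^{p-1}(U+\eps a\psi).$$
Using $|\psi|\le CU$, and the exponential decay outside the collar, we find
$$\eps^2\Delta Z=f\big(U''+\eps a(U'+\psi'')\big)+O(\eps^2),\qquad Z^{q-1}=f\big(U^{q-1}+\eps aW''(U)\psi\big)+O(\eps^2).$$
By \eqref{psi}, $-\eps^2\Delta Z+Z^{q-1}=f+O(\eps^2)$. Replacing $Z$ by $(1+\tau)Z$ changes the left-hand side by $\tau\big(f+(q-2)Z^{q-1}\big)+O(\tau^2+|\tau|\eps^2)$. The coefficient of $\tau$ is at least $c$, because $0\le Z^{q-1}\le f+O(\eps)$ and $q>1$. The comparison principle then gives
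$$(1-C\eps^2)Z\le V\le(1+C\eps^2)Z.$$
This proves the first claim, and shows that on $\partial\omega$
$$\frac{\eps^2}{2}|\nabla V|^2=\frac{f^p}{2}\big(U'(0)+\eps a\psi'(0)\big)^2+O(\eps^2)=\frac{f^p}{p}+\eps\sigma\dive\Big(f^\gamma\frac{\nabla\varphi}{|\nabla\varphi|}\Big)+O(\eps^2).$$
The outer normal and the mean curvature of $\partial\omega$ are $\nu+O(\eps)$ and $H+O(\eps)$, so the right-hand side is $K_\eps+O(\eps^2)$.
\end{proof}

\begin{lemma}\label{lflat}
The set $\O$ is of class $C^{1,\alpha}$, $v\in C^{1,\alpha}(\overline\O)$, and
\be\label{trap}
\omega_{\Lambda+C\eps^2}\subset\O\subset\omega_{\Lambda-C\eps^2}.
\ee
Moreover $v\le f^{p-1}+O(\eps)$, $v\to f^{p-1}$ uniformly on compact subsets of $A$, and
\be\label{grad}
\eps\nabla v+\sqrt{2W(v\wedge1)}\,\nu\to0\qquad\text{uniformly in }\overline\O,
\ee
where the second term is zero outside $N$.
\end{lemma}

\begin{proof}
By Lemma \ref{lloc} the numbers $\lambda^+=\inf\{\lambda:\omega_\lambda\subset\O\}$ and $\lambda^-=\sup\{\lambda:\O\subset\omega_\lambda\}$ tend to $1/p$. We have $\omega_{\lambda^+}\subset\O\subset\omega_{\lambda^-}$, and both $\partial\omega_{\lambda^\pm}$ touch $\partial\O$. By comparison,
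\be\label{sandwich}
V_{\lambda^+}\le v\le V_{\lambda^-}.
\ee
At the touching points, the viscosity condition in \eqref{fbp} and Lemma \ref{llayer} give $\lambda^+\le\Lambda+C\eps^2$ and $\lambda^-\ge\Lambda-C\eps^2$. This is \eqref{trap}. The two claims on the values of $v$ follow from \eqref{sandwich}.

Consider now $w(x)=v(x_\eps+\eps x)$ along a sequence. If $x_\eps\in\partial\O$ and $x_\eps\to y\in\Sigma$, then by \eqref{trap} and \eqref{sandwich} the functions $w$ converge locally uniformly to $U\big((-x\cdot\nu(y))^+\big)$, and their free boundaries converge locally to $\nu(y)^\perp$ in the Hausdorff sense. Since $U(r)=\sqrt{2/p}\,r+O(r^2)$, Theorem \ref{tds} applies to $w(rx)/(r\sqrt{2\Lambda})$ for a small fixed $r$, and this holds around every free boundary point. By the Schauder estimates the functions $w$ are locally bounded in $C^{1,\alpha}$ up to the free boundary, so their gradients converge as well. This gives the regularity, and \eqref{grad} at distance $O(\eps)$ from $\partial\O$.

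If instead $x_\eps\in\O$ and $\dist(x_\eps,\partial\O)/\eps\to\infty$, then by \eqref{sandwich} a subsequence of $w$ converges locally uniformly to a constant not smaller than $1$. Interior estimates give $\nabla w(0)\to0$, which completes the proof of \eqref{grad}.
\end{proof}

\begin{lemma}\label{lmono}
We have $-\nu\cdot\nabla v\ge c\,(1+|\nabla v|)$ in $N\cap\overline\O$. On each compact subset of $A$, $|\nabla v|$ is bounded independently of $\eps$ and $\Lambda$.
\end{lemma}

\begin{proof}
For a unit vector $\e$, in $\{v>1/2\}$ we have $\mathcal L(\partial_\e v)=\partial_\e f$, where $\mathcal L=-\eps^2\Delta+W''(v)$ and $c\le W''(v)\le C$. By \eqref{grad}, $|\nabla v|\le C/\eps$. Given a ball $B=B_{r_0}(x_0)$ of fixed radius, we can choose $\mu,c',C'>0$ so that
$$b(x)=\frac{C'}{\eps}e^{-c'/\eps}\sum_{i=1}^d\cosh\frac{\mu(x-x_0)_i}{\eps}$$
satisfies $\mathcal Lb\ge0$, $b\ge|\nabla v|+1$ on $\partial B$, and $b(x_0)\to0$.

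If $x_0$ is in a given compact subset of $A$, take $B\Subset A$. Then $v>1/2$ in $B$ and the maximum principle gives $|\partial_\e v|\le C+b$. This is the second claim.

Let now $x_0\in N\cap\overline\O$ and $\e\cdot\nu(x_0)\le-1/2$. For $r_0$ small we have $\e\cdot\nu\le-1/4$ and $\partial_\e f\ge c$ in $B$. By \eqref{grad}, $\partial_\e v\ge c/\eps$ in $B\cap\overline\O\cap\{v\le1/2\}$. The maximum principle in $B\cap\{v>1/2\}$ then gives $\partial_\e v\ge c''-b$ for a small constant $c''>0$. Thus $\partial_\e v(x_0)\ge c''/2$ for all such $\e$, which implies the first claim.
\end{proof}

\noindent{\bf Comparison of two minimizers.} The next estimate is the core of the proof.

\begin{prop}\label{ptwo}
For $i=1,2$ let $v_i$ solve \eqref{pen} with parameters $(\eps_i,\Lambda_i)$, where $1/2\le\eps_1/\eps_2\le2$. Set $\O_i=\{v_i>0\}$ and $Y_i=\eps_i\int_D|\nabla v_i|^2\,dx$. Then
$$c\|v_1-v_2\|_{L^1}^2\le(\eps_1-\eps_2)(Y_1-Y_2)-(\Lambda_1-\Lambda_2)\big(|\O_1|-|\O_2|\big)+o(1)\frac{(\eps_1-\eps_2)^2}{\eps_1}.$$
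\end{prop}

\begin{proof}
\emph{Step 1: the level sets as graphs.} In $N$ we use coordinates $(y,z)$, where $y\in\Sigma$ labels the gradient lines of $f$. The coordinate $z$ vanishes on $\Sigma$, increases with $f$ along each line, and is normalized by $dx=dy\,dz$, where $dy$ is the area measure of $\Sigma$. Then $f_z\ge c$, and the Euclidean gradient of a function $\phi$ is
$$\nabla\phi=\phi_z\,\mathbf b(y,z)+B(y,z)\nabla_y\phi.$$
Here $\mathbf b$ and $B$ are smooth, $\mathbf b\cdot\nu\le-c$, and $B(y,z)$ is an isomorphism of $T_y\Sigma$ onto $\nu(y,z)^\perp$.

Fix $1<s_0<s_1<s_2<s_3<(1+c_0)^{p-1}$ and let $S=\Sigma\times[0,s_3]$. For a solution $v$ of \eqref{pen}, Lemmas \ref{lflat} and \ref{lmono} show that $\overline\O\cap\{v\le s_3\}$ lies in $N$ and is parametrized by $(y,s)\mapsto(y,h(y,s))$, where $h\in C^{1,\alpha}(S)$ and $v(y,h(y,s))=s$. On $S$ we set
$$k=h_s,\qquad\n=\mathbf b(y,h)-B(y,h)\nabla_yh,\qquad Q=\eps\nabla v(y,h)=\frac{\eps\n}{k}.$$
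The same lemmas give
\be\label{bounds}
c\eps\le k\le C,\qquad|\nabla_yh|\le C,\qquad c\le|\n|\le C,\qquad k\ge c\ \text{ for }s\ge s_0.
\ee
The part of the functional in \eqref{pen} carried by $\{0<v<s_3\}$ is
$$\int_S\Big(\frac{\eps^2|\n|^2}{2k}+\Big(\frac{s^q}{q}-f(y,h)s+\Lambda\Big)k\Big)\,dy\,ds.$$
We vary $h$ in a direction $\xi\in C^1(S)$ that vanishes near $s=s_3$, and integrate by parts in $s$ in the second term. This gives
\be\label{EL}
\int_S\Big(\eps Q\cdot\mathcal T\xi-\frac12|Q|^2\xi_s+\big(f(y,h)-s^{q-1}\big)\xi\Big)\,dy\,ds=\Lambda\int_\Sigma\xi(y,0)\,dy,
\ee
where $\mathcal T\xi=(\mathbf b_z-B_z\nabla_yh)\xi-B\nabla_y\xi$ is the variation of $\n$.

\medskip\emph{Step 2: the estimate near the free boundary.} For any quantity $\phi$ attached to the two solutions we write $[\phi]=\phi_1-\phi_2$ and $\bar\phi=(\phi_1+\phi_2)/2$. In the error terms $\eps$ stands for $\eps_1$. Let $\zeta(s)$ be a smooth cut-off with values in $[0,1]$, equal to $1$ for $s\le s_2$ and to $0$ in a neighbourhood of $[s_3,\infty)$. We subtract the two equations \eqref{EL}, with $\xi=\zeta^2[h]$, and obtain
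\be\label{diff}
\int_S\zeta^2\Big([\eps Q]\cdot[\n]-\frac12[|Q|^2][k]+[f(y,h)][h]\Big)=-[\Lambda][|\O|]+\int_S\mathcal R.
\ee
The remainder $\mathcal R$ collects $\zeta\zeta'[|Q|^2][h]$ and the terms $\pm\zeta^2\eps_iQ_i\cdot\big(\mathcal T_i[h]-[\n]\big)$. By Taylor's formula and \eqref{bounds},
$$\big|\mathcal T_i[h]-[\n]\big|\le C\big([h]^2+|[h]|\,|\nabla_y[h]|\big).$$
Since $\n=Q\,(\mathbf b\cdot\nu)/(Q\cdot\nu)$ and $-Q\cdot\nu\ge c|Q|$, the vector $\nabla_yh$ is a Lipschitz function of $h$ and $Q/|Q|$. Also, $|Q_i|\,\big|[Q/|Q|]\big|\le2|[Q]|$ and $|Q_i|\le C$. Therefore
\be\label{slope}
|Q_i|\,|\nabla_y[h]|\le C\big(|[Q]|+|[h]|\big),\qquad i=1,2.
\ee
On the support of $\zeta'$ we have $|Q_i|\le C\eps$. Using $\bar k\ge c\eps$, we conclude that
\be\label{rem}
|\mathcal R|\le C\eps\big([h]^2+\zeta|[Q]|\,|[h]|\big)\le\frac12\zeta^2\bar k|[Q]|^2+C\eps[h]^2.
\ee

We turn to the principal part of \eqref{diff}. From $\eps_i\n_i=k_iQ_i$ and the rule $[\phi\phi']=\bar\phi[\phi']+[\phi]\bar\phi'$ we get $[Q]\cdot[\eps\n]-\frac12[|Q|^2][k]=\bar k|[Q]|^2$, and then the identity
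\be\label{identity}
[\eps Q]\cdot[\n]-\frac12[|Q|^2][k]=\bar k|[Q]|^2-[\eps][Q\cdot\n]+2[\eps]\,\bar Q\cdot[\n].
\ee
Let $\theta_i|Q_i|$ be the length of the component of $Q_i$ orthogonal to $\nu(y,h_i)$. Then $0\le\theta_i\le1$, and $\theta_i|Q_i|\to0$ uniformly by \eqref{grad}. Hence
$$\frac{\theta_i^2}{\bar k}\le\frac{2\theta_i}{k_i}\le\frac{C\theta_i|Q_i|}{\eps}=\frac{o(1)}{\eps}.$$
For both values of $i$ we have $[\n]=-B(y,h_i)\nabla_y[h]+O(|[h]|)$, and the first term is orthogonal to $\nu(y,h_i)$. So \eqref{slope} gives $|Q_i\cdot[\n]|\le C\theta_i|[Q]|+C|[h]|$. Let $c_1>0$ be such that $f_z\ge2c_1$. By Young's inequality,
\be\label{cross}
\big|2[\eps]\,\bar Q\cdot[\n]\big|\le\frac12\bar k|[Q]|^2+c_1[h]^2+o(1)\frac{[\eps]^2}{\eps}.
\ee
Finally, $\int_S\zeta^2Q_i\cdot\n_i$ equals $Y_i'=\eps_i\int_D\zeta(v_i)^2|\nabla v_i|^2\,dx$. We set $X=\int_S\zeta^2[h]^2$ and insert \eqref{rem}, \eqref{identity} and \eqref{cross} in \eqref{diff}, obtaining
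\be\label{strip}
c_1X\le[\eps][Y']-[\Lambda][|\O|]+C\eps\int_S[h]^2+o(1)\frac{[\eps]^2}{\eps}.
\ee

\medskip\emph{Step 3: the interior estimate.} Let $\chi$ be a smooth cut-off with compact support in $\{f^{p-1}>s_0\}$, equal to $1$ on $\{f^{p-1}\ge s_1\}$. On its support $|\nabla v_i|\le C$, $[v^{q-1}][v]\ge c[v]^2$, and
$$-\eps_1^2\Delta[v]+[v^{q-1}]=[\eps^2]\Delta v_2.$$
We test with $\chi^2[v]$, integrate by parts on both sides, and use $|[\eps^2]|\le C\eps|[\eps]|$. This gives
\be\label{inner}
X':=\int_D\chi^2\big(\eps^2|\nabla[v]|^2+[v]^2\big)\,dx\le C\eps^2\int_{\spt\nabla\chi}[v]^2\,dx+C[\eps]^2.
\ee
The sets $\{v_i\ge s_2\}$ are contained in $\{\chi=1\}$. As $Y_i-Y_i'=\eps_i\int(1-\zeta(v_i)^2)|\nabla v_i|^2\,dx$, we also have
\be\label{YY}
\big|[Y-Y']\big|\le C|[\eps]|+C\eps\int_D\chi\big(|\nabla[v]|+|[v]|\big)\,dx\le C|[\eps]|+C\sqrt{X'}.
\ee

\medskip\emph{Step 4: matching.} Let $s\in[s_0,s_3]$ and $x=(y,h_1(y,s))$. Then
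$$[v](x)=v_2(y,h_2(y,s))-v_2(y,h_1(y,s)).$$
The arc between these two points lies in a fixed compact subset of $A$, so $c\le\partial_zv_2\le C$ on it. Thus $|[v](x)|$ is comparable to $|[h](y,s)|$, while $dx$ is comparable to $dy\,ds$ by \eqref{bounds}. Since $\spt\nabla\chi\subset\{s_0\le v_1\le s_2\}$ and $\{v_1\ge s_2\}\subset\{\chi=1\}$, we get
$$\int_{\spt\nabla\chi}[v]^2\,dx\le CX,\qquad\int_S[h]^2\le X+CX'.$$
Now \eqref{inner} gives $X'\le C\eps^2X+C[\eps]^2$. For small $\eps$, \eqref{strip} and \eqref{YY} then yield
$$c(X+X')\le[\eps][Y]-[\Lambda][|\O|]+o(1)\frac{[\eps]^2}{\eps}.$$
By the layer cake formula $\|[v]\|_{L^1}\le\int_S|[h]|+\int_D\chi|[v]|\,dx\le C\sqrt{X+X'}$, and the proof is complete.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tmain}]
We first show that, for small $\eps$, $I_\eps$ has a unique minimizer on $\K$. By Proposition \ref{ptwo}, problem \eqref{pen} has a unique solution $v_\Lambda$ for every $\Lambda$ in a fixed closed interval centred at $1/p$. If $\Lambda_n\to\Lambda$, the minimal values converge and, by uniqueness, $v_{\Lambda_n}\rightharpoonup v_\Lambda$ in $H^1_0(D)$. The two terms in \eqref{pen} are weakly lower semicontinuous and their sum converges, so each of them converges. Thus $|\{v_\Lambda>0\}|$ is continuous in $\Lambda$. By \eqref{trap} it is larger than $m$ at the left end of the interval and smaller at the right end, so it equals $m$ for some $\Lambda=\Lambda_\eps$. Again by \eqref{trap}, and since $|A|=m$, we have $\Lambda_\eps=1/p+O(\eps)$. If $v$ minimizes $I_\eps$ on $\K$, then
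$$I_\eps(v)+\Lambda_\eps|\{v>0\}|\le I_\eps(v_{\Lambda_\eps})+\Lambda_\eps m,$$
so $v$ solves \eqref{pen} and $v=v_{\Lambda_\eps}$.

Let now $u_i=\eps_i^2v_i$, $i=1,2$, be optimal states for the same $\delta$, written as in Lemma \ref{lred}. By \eqref{cubic}, as $\delta\uparrow\delta_c$ we have $\eps_i\to0$, $\eps_1/\eps_2\to1$ and $|e(\delta)|\ge c\eps_1^3$. By the previous paragraph, Proposition \ref{ptwo} applies, with $|\O_1|=|\O_2|=m$. On the other hand \eqref{virial} gives
$$(\eps_1-\eps_2)(Y_1-Y_2)=2|e(\delta)|(\eps_1-\eps_2)\big(\eps_1^{-3}-\eps_2^{-3}\big)\le-c\,\frac{(\eps_1-\eps_2)^2}{\eps_1}.$$
Hence $\eps_1=\eps_2$ and $v_1=v_2$ when $\delta$ is close to $\delta_c$. So the optimal state $u$ is unique, and $\O_\delta=\{u>0\}$ has measure $m$. Every optimal domain contains $\O_\delta$ and therefore coincides with it, up to a null set.

For fixed $\eps$, equation \eqref{EL} is a uniformly elliptic conormal problem for $h\in C^{1,\alpha}$ near $\{s=0\}$, because $|\n|^2/k$ is locally uniformly convex in $(\nabla_yh,k)$. Its data are smooth, except for $s^{q-1}$, which does not depend on $y$. By difference quotients in $y$ and the Schauder estimates, all the $y$-derivatives of $h$ are $C^{1,\alpha}$ up to $\{s=0\}$. Thus $\partial\O_\delta=\{z=h(y,0)\}$ is of class $C^\infty$. By \eqref{trap} and \eqref{grad} it converges to $\Sigma$ in $C^1$, so it is a normal graph, with $\rho_\delta=O(\eps)$.

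Finally, \eqref{trap} says that $K_\eps=\Lambda_\eps+O(\eps^2)$ on $\partial\O_\delta$. Expanding at $y\in\Sigma$,
$$\frac1p-|\nabla f|\rho_\delta-\eps\sigma\big(H-\gamma|\nabla f|\big)=\Lambda_\eps+O(\eps^2).$$
Therefore $\rho_\delta=\eps\sigma\big(\gamma+(\ell_\eps-H)/|\nabla f|\big)+O(\eps^2)$ for a constant $\ell_\eps$. The equality $|\O_\delta|=|A|$ gives $\int_\Sigma\rho_\delta=O(\eps^2)$, whence $\ell_\eps=\ell+O(\eps)$. Formula \eqref{expansion} now follows from \eqref{cubic}.
\end{proof}

\subsection{The radial case}\label{sradial}

By uniqueness, for $\delta\in(\delta_0,\delta_c)$ the set $\O_\delta$ is invariant under every isometry that preserves $D$ and $f$. If these are radial, $\O_\delta$ is a finite union of concentric shells, possibly together with a central ball. Unlike the symmetrization result in \cite[Section 3.1]{bbv}, this needs no monotonicity of $f$. The following example shows that the symmetry is produced by the uncertainty, and that $\delta_0$ cannot be replaced by a universal fraction of $\delta_c$.

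\begin{prop}\label{pradial}
Let $D=\{1<|x|<3\}$, $f(x)=1-(|x|-2)^2$ and $\theta\in(0,1)$. If $m$ is small enough, no solution of \eqref{pb} is radial for $0\le\delta\le\theta\delta_c$. For every $m$, the only solution is a spherical shell when $\delta<\delta_c$ is close enough to $\delta_c$.
\end{prop}

\begin{proof}
After normalization (R) holds for every $m\in(0,|D|)$, and Theorem \ref{tmain} gives the second claim. If $\O$ is radial and $|\O|\le m$, the minimizer $u$ defining $E(\O,f)$ is radial and vanishes outside a set of radii of length at most $Cm$. The one-dimensional Poincar\'e inequality gives $\int fu\,dx\le Cm^{3/2}\|\nabla u\|_{L^2}$, so
$$\E_{\delta,p}(\O)\ge E(\O,f)\ge-Cm^3.$$
Fix $\theta'\in(\theta,1)$ and a nonnegative $\phi\in C_c^\infty(B_1)$ with $\theta'\int\phi\,dx>\theta|B_1|^{1/p}\|\phi\|_{L^q}$. Let $B_r(x_0)$ have measure $m$, with $|x_0|=2$. For small $m$ we have $f\ge\theta'$ on this ball, while $\delta\le\theta m^{1/p}$. Testing \eqref{formula} with $\tau r^2\phi((x-x_0)/r)$, for a small fixed $\tau>0$, gives $e(\delta)\le-cm^{1+2/d}$. As $1+2/d<3$, the first claim follows.
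\end{proof}

\section{An example}\label{sexample}

We take the data of the simulation in \cite[Section 5]{bbv}: $D=(0,1)^2$, $p=2$, $m=0.3$, with $f=1$ for $x_1\le1/2$ and $f=2$ for $x_1>1/2$. The function $f/2$ satisfies (P) with $D_0=(1/2,1)\times(0,1)$ and $D_1=\emptyset$, and $\delta_c=\sqrt{1.2}$.

In a planar convex set, when the prescribed area lies between that of a largest inscribed disc and that of the union of all such discs, the sets of least perimeter are convex hulls of two of these discs \cite{sz}. In $D_0$ they are the vertical translates of a stadium $A_*$, with caps of radius $1/4$ and straight sides of length $0.6-\pi/8$. Hence $P_*=1.2+\pi/4$. By Theorem \ref{tlimit}, as $\delta\uparrow\delta_c$ the optimal shapes converge in $L^1$ to $A_*$, up to vertical translations, and
$$e(\delta)=-\frac{1+o(1)}{216\,(1.2+\pi/4)^2}\,\big(1.2-\delta^2\big)^3.$$

The shape computed in \cite{bbv} for $\delta=0.25$ looks slightly rounder than the one for $\delta=0$. Let us measure roundness by the torsional rigidity $T(\O)=-2E(\O,1)$, which for given area is maximal on discs. Then the opposite happens for large uncertainty.

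\begin{prop}
In this example, let $\O_0$ be optimal for $\delta=0$ and let $\O_\delta$ be optimal for $\delta$. Then
$$\limsup_{\delta\uparrow\delta_c}T(\O_\delta)\le T(A_*)<T(\O_0).$$
\end{prop}

\begin{proof}
Along a subsequence, $\O_\delta$ converges to a translate of $A_*$ and the torsion functions of $\O_\delta$ converge weakly in $H^1_0(D)$. Their limit vanishes a.e. outside this Lipschitz set, so it is admissible for its torsion problem. This gives the first inequality. Since $f\le2$, with equality on $A_*$,
$$4T(\O_0)\ge-2E(\O_0,f)\ge-2E(A_*,f)=4T(A_*).$$
If equality held throughout, $A_*$ would be optimal for $\delta=0$. Its torsion function $w$ would then have constant normal derivative on a circular arc of $\partial A_*$ contained in $D_0$. By uniqueness for the Cauchy problem and analytic continuation, $w$ would be radial about the centre of that arc. It would thus vanish on the whole circle, part of which lies inside $A_*$, where $w>0$. This is a contradiction.
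\end{proof}

\begin{oss}
The loss of roundness can be arbitrarily large. Suppose that $D$ contains a ball $B$ of measure $m$, and let $A\Subset D$ be any smooth open set of measure $m$. Take a smooth $g$ with $|g|\le1$, $g=-1$ near $\partial D$, $A=\{g>0\}$ and $\nabla g\ne0$ on $\{g=0\}$. Let $f=1+\tau g$ with $0<\tau<1$. As above, the optimal sets for $\delta=0$ satisfy $T(\O_0)\ge\big(\frac{1-\tau}{1+\tau}\big)^2T(B)$. For small $\tau$ they are therefore close in $L^1$ to balls, by the stability of the Saint-Venant inequality \cite{bdv}. As $\delta\uparrow\delta_c$, Theorem \ref{tmain} shows that the optimal shape converges in $C^1$ to the prescribed set $A$.
\end{oss}

\end{document}
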